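# The Worst-Case Penalty of Not Knowing the Number of Outliers in Continuous Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much error exponent is lost in outlier hypothesis testing when the number of outliers is unknown. There are $M\ge3$ independent i.i.d. sequences, of which at most $T<M/2$ follow a common anomalous density. Error probabilities are worst-case over an arbitrary class of pairs of densities. Suppose that exponent $E$ is achievable for each known number of outliers in $\{1,\dots,T\}$.

For fixed-length tests, we construct a test that does not know this number, allows it to be zero, and achieves an explicit exponent $\psi(E)$. We prove that $\psi(E)$ is the best guarantee valid for all classes when $E$ is small and, if $M\ge6$, whenever $E\le\log(5(M+3)/16)$. The loss factor $E/\psi(E)$ tends to $2M/(M-1)$ as $E\to0$. For two-phase tests with integer length ratio $K\ge3$, we determine the worst-case loss for every $M$ and $E$; it is at least a factor of $K$. For sequential tests, the worst-case loss is unbounded.

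## I. Introduction

Outlier hypothesis testing asks which of $M$ observed sequences were drawn from an anomalous density $f_{\rm A}$, when the majority were drawn from a nominal density $f_{\rm N}$. The problem is easier when the number of outliers is given, because it then suffices to rank the sequences. Otherwise a test must also decide how many sequences to flag, possibly none.

Li, Nitinawarat and Veeravalli [2] studied the problem for unknown distributions on a finite alphabet. For continuous sequences, Zou *et al.* [3] proposed tests based on the maximum mean discrepancy (MMD). Zhu and Zhou [1] analyzed MMD tests of three designs: fixed-length, sequential, and the two-phase design of [4]. They reported a penalty for not knowing the number of outliers, and listed converse results as an open direction. Their later paper [5] reports such a penalty for low-complexity tests.

The evidence for the penalty in [1], [5] consists of simulations and comparisons between achievability bounds for particular tests. This leaves two questions. First, how large can the penalty be for optimal tests? Second, does every improvement for a known number of outliers, by whatever method, carry over to an unknown number?

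Comparing distributions pair by pair does not answer the second question. On a continuous alphabet, a class of well-separated pairs need not admit any uniformly consistent test. We therefore use a reduction that treats the tests for a known number as black boxes.

### A. Main Contributions

Let $\Pi(E)$ be the exponent that can be guaranteed for an unknown number of outliers, over all classes on which exponent $E$ is achievable for every known number. Both exponents refer to the same design. With the functions $\psi$ and $\chi$ of Section II-C, our results are as follows.

| Design | $\Pi(E)$ | Equality proved for | $\lim_{E\to0}E/\Pi(E)$ |
|---|---|---|---|
| Fixed-length | $\psi(E)$ | $E\le E_M$ | $2M/(M-1)$ |
| Two-phase, $K=2$ | $2\psi(E/2)$ | $E\le 2E_M$ | $2M/(M-1)$ |
| Two-phase, $K\ge3$ | $\chi(E/K)$ | all $E$ | $K\big/\big[(M-1)\log\frac{M}{M-1}\big]$ |
| Sequential | $0$ | all $E$ | $\infty$ |

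Here $E_M>0$ for every $M\ge3$, and $E_M=\log(5(M+3)/16)$ for $M\ge6$. In the first two rows, the listed value is achievable for all $E$.

No entry depends on $T$. In the stated ranges, the uncertainty between zero outliers and one outlier already causes the full worst-case penalty.

### B. Other Related Works

For finite alphabets, Zhou, Wei and Hero [6] analyzed tests with a null hypothesis. Diao and Zhou [7] found optimal sequential exponents, and Diao, Wang and Zhou [8] gave low-complexity tests for known and unknown numbers of outliers. For known distributions, Song and Fellouris [9] quantified the value of prior information on the number of signals in sequential multiple testing.

The closest reduction we know is that of Gerber and Polyanskiy [10]. It relates classification with training sequences to two-sample testing, at constant error probability and up to constant factors in sample size. Two-sample tests built from classifiers are studied in [11], [12]. Our reduction gives sharp constants in the error exponent and also compares outlier sets of different positive sizes.

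We borrow three ideas:

- The tournament count in Appendix B goes back to Landau [13] and is used similarly for the jackknife+ [14].
- The conditioning argument in Appendix E is the pinning technique of [15], [16].
- The hypercube estimate in Appendix E is a weak form of Kleitman's diameter theorem [17].

### C. Organization of the Rest of the Paper

Section II formulates the problem. Section III gives the tests and theorems, Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### Notation

Logarithms are natural, $[a]=\{1,\dots,a\}$, and $D(\cdot\|\cdot)$ is the KL divergence. Throughout, $M\ge3$ and $1\le T<M/2$ are fixed integers, and $m:=M-1$.

### A. Hypotheses and Test Designs

Let $\mathcal F$ be any nonempty class of pairs $(f_{\rm N},f_{\rm A})$ of densities on $\mathbb R$. One example is the class of pairs whose MMD exceeds a threshold, as in [1]. Let $\mathcal C_s$ collect the subsets of $[M]$ of size $s$, and let $\mathcal C=\bigcup_{s=0}^T\mathcal C_s$.

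Under hypothesis ${\rm H}_{\mathcal B}$, all samples are independent. Sequence $i$ is drawn from $f_{\rm A}$ if $i\in\mathcal B$ and from $f_{\rm N}$ otherwise. For $\mathcal B\neq\emptyset$, the pair ranges over $\mathcal F$. Under the null hypothesis ${\rm H}_\emptyset$, the density $f_{\rm N}$ is arbitrary, as in [1]. We write $\mathbb P_{\mathcal B}$ for any such law.

A test consists of a stopping time $\tau$, which counts samples per sequence, and a decision. Both may be randomized. A sequence of tests indexed by $n$, for a family $\mathcal S\subseteq\mathcal C$, has *design* $K\in\mathbb N\cup\{\infty\}$ if

- $\mathbb E_{\mathcal B}[\tau]\le n(1+o(1))$, uniformly over $\mathcal B\in\mathcal S$ and the allowed densities;
- $\tau\in\{n,Kn\}$ when $K$ is finite.

Thus $K=1$ is the fixed-length design, $2\le K<\infty$ is the two-phase design, and $K=\infty$ is the sequential design.

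### B. Known and Unknown Numbers of Outliers

Let ${\rm P}_{\rm e}(n)$ be the supremum of the probability of a wrong decision, over $\mathcal B\in\mathcal S$ and the allowed densities. Let $E_K(\mathcal S,\mathcal F)$ be the supremum of $\liminf_n-\frac1n\log{\rm P}_{\rm e}(n)$ over tests of design $K$. Define
$$
E^{\rm kn}_K(\mathcal F):=\min_{s\in[T]}E_K(\mathcal C_s,\mathcal F),\qquad E^{\rm un}_K(\mathcal F):=E_K(\mathcal C,\mathcal F).
$$
The second quantity covers misclassification, false reject and false alarm together. It is the worst-case form of the Bayesian exponent in [1]. For $0<E<\infty$, we study
$$
\Pi_K(E):=\inf\big\{E^{\rm un}_K(\mathcal F):\ E^{\rm kn}_K(\mathcal F)\ge E\big\}.
$$

### C. Exponent Functions

Define $\psi$ through a parameter $\eta\in[0,1)$ by
$$
E=\log\frac{(1+m\eta)(1+\eta/m)}{(1-\eta)^2},\qquad
\psi(E)=\frac12\log\big[(1+m\eta)(1+\eta/m)^m\big].\tag{1}
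$$
Let $\gamma(x)=(1+x)\log(1+x)-x\log x$, and define
$$
\chi(E)=\gamma(m)-\Gamma\big(\sqrt{me^{-E}}\big),\qquad
\Gamma(u)=\begin{cases}2u\log2,&0\le u\le1,\\ \gamma(u^2),&u\ge1.\end{cases}\tag{2}
$$

**Lemma 1.** The functions $\psi$ and $\chi$ are continuous and increasing. The function $\Gamma$ is concave and increasing, with $\Gamma(u)\ge\gamma(u^2)$. Moreover,
$$
\frac E2\Big(1-\frac{e^E}{M}\Big)\le\psi(E)\le\frac E2\Big(1-\frac1M\Big),\qquad
2\psi(E)\le\chi(E)\le\min\{E,3\psi(E)\}.
$$

The proof is in Appendix A.

## III. Main Results

### A. Fixed-length Test

#### 1) Test Design and Asymptotic Intuition

Suppose we are given *base tests* $\phi_{s,k}$, for $s\in[T]$ and $k\ge1$. The test $\phi_{s,k}$ uses $k$ samples per sequence and outputs a set in $\mathcal C_s$. Assume that, for constants $C\ge1$ and $E_0>0$,
$$
\mathbb P_{\mathcal B}\{\phi_{s,k}\ne\mathcal B\}\le Ce^{-kE_0}\quad\text{for all }\mathcal B\in\mathcal C_s\text{ and all pairs in }\mathcal F.\tag{3}
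$$

**Losses.** Index the data $y$ by the positions $[M]\times[n]$. A *labeling* is a set $\sigma$ of $sn$ positions, read as the anomalous samples. Hypothesis ${\rm H}_{\mathcal B}$ has the labeling $\sigma_{\mathcal B}=\mathcal B\times[n]$.

Take two labelings $\sigma,\sigma'$ of size $sn$ with $k:=|\sigma\setminus\sigma'|\in[n]$. Choose uniformly an $M\times k$ array of distinct positions that has, in any order,

- one row equal to $\sigma\setminus\sigma'$ and one row equal to $\sigma'\setminus\sigma$;
- $s-1$ rows inside $\sigma\cap\sigma'$;
- $M-s-1$ rows outside $\sigma\cup\sigma'$.

Such arrays exist because $k\le n$. Apply $\phi_{s,k}$ to the data at these positions. Let $\ell(\sigma,\sigma';y)$ be the probability, given $y$, that the output differs from the set of rows lying in $\sigma$. Put $\ell(\sigma,\sigma;y)=1$.

The output cannot agree with both labelings. This fact and (3) give
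$$
\ell(\sigma,\sigma';y)+\ell(\sigma',\sigma;y)\ge1,\qquad
\mathbb E_{\mathcal B}\,\ell(\sigma_{\mathcal B},\sigma';Y)\le Ce^{-E_0|\sigma_{\mathcal B}\setminus\sigma'|}.\tag{4}
$$

**Pools.** Fix an unordered pair of distinct sets $\mathcal B,\mathcal D\in\mathcal C$. Its *cells* are the nonempty sets among $\mathcal B\cap\mathcal D$, $\mathcal B\setminus\mathcal D$, $\mathcal D\setminus\mathcal B$ and $[M]\setminus(\mathcal B\cup\mathcal D)$. Two cells are adjacent if exactly one of $\mathcal B,\mathcal D$ separates them. The last of the four sets is nonempty, and so is at least one of the two differences. Hence every cell $c$ has an adjacent cell; fix one and call it $\nu(c)$.

There is a probability vector $(x_c)$ on the cells with
$$
mx_c+\sum_{c':\,\nu(c')=c}x_{c'}=|c|\quad\text{for every }c.\tag{5}
$$
Indeed, the map $x\mapsto\big((|c|-\sum_{\nu(c')=c}x_{c'})/m\big)_c$ preserves the simplex, since $|c|\ge1$ and $\sum_c|c|=M$. It contracts $\ell_1$ distances by the factor $1/m$, so it has a fixed point.

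Put $\mu_c=\lfloor nx_c\rfloor$. For each cell with $\mu_c>0$, form a *pool* with two parts: a majority of $m\mu_c$ positions from the rows in $c$, and a minority of $\mu_c$ positions from the rows in $\nu(c)$. By (5), the pools can be chosen disjoint.

Exactly one of $\mathcal B,\mathcal D$ labels the two parts of a pool differently. We say that this set *owns* the pool. Let $\mu_{\mathcal B}$ be the total minority size of the pools owned by $\mathcal B$. There are at most four cells, so
$$
n-3\le\mu_{\mathcal B}+\mu_{\mathcal D}\le n.\tag{6}
$$

**Decision.** Let $G_{\mathcal B}$ be the group that permutes the positions within each pool owned by $\mathcal B$. Define the score
$$
S_{\mathcal B}(y)=\frac1{|G_{\mathcal B}|}\sum_{g\in G_{\mathcal B}}\ell(\sigma_{\mathcal B},g\sigma_{\mathcal B};y).
$$
The losses are defined because labelings in this orbit differ by at most $\mu_{\mathcal B}\le n$ exchanges. Define $G_{\mathcal D}$ and $S_{\mathcal D}$ likewise. We say that $\mathcal B$ *beats* $\mathcal D$ if
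$$
e^{\mu_{\mathcal B}\psi(E_0)}S_{\mathcal B}(y)<e^{\mu_{\mathcal D}\psi(E_0)}S_{\mathcal D}(y).\tag{7}
$$
The test outputs the set that beats all others, and outputs $\emptyset$ if no such set exists.

Under ${\rm H}_{\mathcal B}$, the true labeling wins almost every comparison, so $S_{\mathcal B}$ is exponentially small. The samples within each pool owned by $\mathcal D$ are exchangeable. Hence $\sigma_{\mathcal D}$ behaves like a randomly chosen player in a tournament, and such a player rarely wins almost every game.

#### 2) Theoretical Results and Discussions

**Theorem 1.** Under (3), for every $n\ge1$, the above test satisfies
$$
{\rm P}_{\rm e}(n)\le 2^MC(Mn+1)^4e^{-(n-3)\psi(E_0)}.
$$

**Theorem 2.** For every $E>0$, we have $\psi(E)\le\Pi_1(E)\le2\psi(E)$. There is $E_M>0$ such that
$$
\Pi_1(E)=\psi(E)\qquad\text{for }0<E\le E_M.
$$
For $M\ge6$, one can take $E_M=\log(5(M+3)/16)$.

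The proofs are in Appendices B and C.

Theorem 1 uses the class only through the base tests and $E_0$. It needs no kernel, smoothness or compactness assumption. Any uniform improvement of the known-number bounds in [1], [5] therefore transfers to an unknown number.

Theorem 2 shows that, in the stated range, no conversion can guarantee more. By Lemma 1, the worst-case loss factor tends to $2$ as $M\to\infty$ for each fixed $E$.

These results are consistent with [2, Proposition 4], which rules out exponential consistency over *all* distinct pairs when a null hypothesis is present. Condition (3) requires one positive exponent for the whole class.

### B. Sequential Test

#### 1) Construction and Asymptotic Intuition

Fix $E>0$, and put $a_0=\min\{1,\sqrt{me^{-E}}\}$ and $b_0=e^{-E}/a_0<1$. Consider the pair
$$
f_{\rm A}=a_0\mathbf 1_{(0,1)}+(1-a_0)\mathbf 1_{(1,2)},\qquad
f_{\rm N}=b_0\mathbf 1_{(0,1)}+(1-b_0)\mathbf 1_{(2,3)}.\tag{8}
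$$
If there are known to be $s$ outliers, one can wait until $M-s$ sequences have visited $(2,3)$ and then decide without error. If the number is unknown, the same data might come from a null hypothesis whose density is a mixture of the two.

#### 2) Theoretical Results and Discussions

**Theorem 3.** Let $\mathcal F$ consist of the pair (8). For every $K\in\mathbb N\cup\{\infty\}$,
$$
E^{\rm kn}_K(\mathcal F)\ge KE,\qquad E^{\rm un}_K(\mathcal F)\le\chi(E).
$$
Consequently, $\Pi_\infty$ is identically zero.

The proof is in Appendix D. For this pair, a longer second phase raises the known-number exponent without limit, while the unknown-number exponent never exceeds $E$.

The converses in Theorems 2 and 3 each use a single null density $f_0$. They remain valid if false alarms are counted only for nominal densities that occur in $\mathcal F$. To see this, add the pair $(f_0,\mathbf 1_{(3,4)})$ to the class. Its outliers are recognized from one sample, so the known-number exponents are unchanged.

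### C. Two-phase Test

#### 1) Test Design and Asymptotic Intuition

Assume (3). Fix a block length $k$, and put $\beta=Ce^{-kE_0}$ and $r=\lceil n^{2/3}\rceil$. For an $M\times k$ array $z$, let $z'$ be $z$ with rows 1 and 2 exchanged, and set
$$
\theta(z)=\tfrac12\Pr\{\phi_{1,k}(z)\ne\{1\}\}+\tfrac12\Pr\{\phi_{1,k}(z')\ne\{2\}\}.
$$
Then $\theta(z)+\theta(z')\ge1$.

For each pair $\mathcal B,\mathcal D$, form the pools from the first $n$ samples. We say that $\mathcal B$ *clears* $\mathcal D$ if both of the following checks succeed.

**(i)** Every pool owned by $\mathcal B$ has $U\le2\beta$. Here $U$ is the mean of $\theta$ over arrays sampled with replacement from the pool. Row 1 is sampled from the part that $\mathcal B$ labels anomalous, and the other rows from the other part.

**(ii)** In each pool owned by $\mathcal D$, match every minority position with a different majority position. These $\mu_{\mathcal D}$ transpositions generate a subgroup of $G_{\mathcal D}$, which we identify with $\{0,1\}^{\mu_{\mathcal D}}$. Writing $|h|$ for Hamming weight, we require
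$$
V(y):=\max_{h:\,|h|\ge\mu_{\mathcal D}-2r}\ell(\sigma_{\mathcal D},h\sigma_{\mathcal D};y)\ge\tfrac12.
$$

If some set clears all others, the test stops at time $n$ and outputs such a set. Otherwise it applies the test of Theorem 1 at time $Kn$.

Check (i) confirms the differences that $\mathcal B$ asserts. Check (ii) fails when the differences that $\mathcal D$ asserts are real. A wrong early decision needs both checks to mislead, and their exponents add.

#### 2) Theoretical Results and Discussions

**Theorem 4.** For every $E>0$ and every integer $K\ge3$,
$$
\Pi_K(E)=\chi(E/K).
$$
For $K=2$, we have $2\psi(E/2)\le\Pi_2(E)\le\chi(E/2)$, with equality on the left when $E\le2E_M$.

The proof is in Appendix E.

Since $\chi(E/K)\le E/K$, the worst-case loss factor is at least $K$. For $K\ge3$, the bottleneck is an early false alarm, which a longer second phase cannot repair. As $K\to\infty$, the formula tends to the sequential value in Theorem 3.

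## IV. Numerical Results

The simulations in [1] use $M=10$, $f_{\rm N}=\mathcal N(0,1)$ and $f_{\rm A}=\mathcal N(1.5,1)$. Let $\mathcal F$ consist of this pair. Chernoff's theorem gives $E_1^{\rm kn}=1.5^2/4=0.5625$, and Theorem 2 gives $E_1^{\rm un}\ge\psi(0.5625)\approx0.246$.

For an upper bound, apply Lemma 2(b) below with $f_0=\mathcal N(0.15,1)$ and the Gaussian law midway between the two hypotheses. This gives $E_1^{\rm un}\le1.5^2\cdot9/80\approx0.253$. The loss factor of optimal fixed-length tests for this class thus lies between $2.22$ and $2.29$.

For $M=10$ and $E\to0$, the worst-case loss factors at $K=1,2,3,5,10$ are approximately $2.22$, $2.22$, $3.16$, $5.27$ and $10.55$.

## V. Conclusion

We showed how to convert arbitrary tests for known numbers of outliers into tests for an unknown number. The resulting exponent is the best possible general guarantee for two-phase tests with $K\ge3$, and for $K\in\{1,2\}$ when $E\le KE_M$. For sequential tests, the known-number exponent alone gives no positive guarantee.

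Two questions remain. The exact values of $\Pi_1$ and $\Pi_2$ at large exponents are open. Also, our tests examine exponentially many labelings, and we do not know whether an efficient conversion achieves the same exponents.

## Appendix

### A. Proof of Lemma 1

Differentiating (1) gives
$$
\frac{dE}{d\eta}=\frac{M^2(1+\eta)}{(1-\eta)(1+m\eta)(m+\eta)},\qquad
2\frac{d\psi}{d\eta}=\frac{mM(1+\eta)}{(1+m\eta)(m+\eta)}.
$$
Thus $\kappa:=2\psi'(E)=m(1-\eta)/M$, and $\psi$ is increasing and concave with $\psi(0)=0$. It follows that $E\psi'(E)\le\psi(E)\le E\psi'(0)$. Since $1+m\eta\le e^E$, the bounds on $\psi$ follow.

Put $a=\kappa/(1-\kappa)$ and $b=\kappa/(m-\kappa)$. Then $1+a=M/(1+m\eta)$ and $1+b=M/(m+\eta)$. Substitution gives
$$
ab=e^{-E},\qquad \log(1+a)+m\log(1+b)=\gamma(m)-2\psi(E).\tag{9}
$$

Let $F(u)=\gamma(u^2)$. With $v=1/(1+u^2)$, we have $F''(u)=2[-\log(1-v)-2v]$. This changes sign exactly once, at some $v>1/2$. So $F$ is convex up to a point $u_0<1$ and concave afterwards.

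Since $F(1)=F'(1)=2\log2$, the tangent at $1$ is the line $2u\log 2$. It dominates $F$ on $[u_0,\infty)$ by concavity, and on $[0,u_0]$ by convexity and $F(0)=0$. This proves the claims about $\Gamma$, and shows that $\chi$ is continuous and increasing.

Now let $u=\sqrt{mab}$. By (9), the inequality $2\psi\le\chi$ is equivalent to $\log(1+a)+m\log(1+b)\ge\Gamma(u)$.

- If $u\le1$, the left side is at least $\log[(1+a)(1+mb)]\ge2\log(1+u)\ge2u\log2$.
- If $u\ge1$, put $x=u^2\le m$. Then $m\log(1+b)\ge x\log(1+mb/x)=x\log(1+1/a)$. The minimum over $a$ of $\log(1+a)+x\log(1+1/a)$ is $\gamma(x)$.

Finally, $\chi(0)=0$ and $\chi'(E)=u\Gamma'(u)/2\le\min\{1,u\log2\}$, so $\chi(E)\le E$. If $\kappa\ge2/3$, then $\chi'\le1\le3\kappa/2$. Otherwise
$$
u^2=\frac{m\kappa^2}{(1-\kappa)(m-\kappa)}\le\frac92\kappa^2,
$$
and again $\chi'\le u\log 2\le3\kappa/2$. Integrating gives $\chi\le3\psi$. ∎

### B. Proof of Theorem 1

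Write $\psi=\psi(E_0)$. Fix the true set $\mathcal B$ and a rival $\mathcal D$. Permutations act on data by $(gy)_{g\omega}=y_\omega$, so that $\ell(g\sigma,g\sigma';gy)=\ell(\sigma,\sigma';y)$.

The group $G_{\mathcal D}$ fixes $\sigma_{\mathcal B}$ and commutes with $G_{\mathcal B}$. This gives the following invariance.

**(I)** The law $\mathbb P_{\mathcal B}$ and each function $y\mapsto\ell(\sigma_{\mathcal B},g\sigma_{\mathcal B};y)$, $g\in G_{\mathcal B}$, are invariant under $G_{\mathcal D}$. The same holds with $\mathcal B$ and $\mathcal D$ exchanged.

*The rival's score is rarely small.* Fix $y$ and $t\ge0$, and let $g,g'$ be independent and uniform on $G_{\mathcal D}$. Then
$$
S_{\mathcal D}(g^{-1}y)=\mathbb E_{g'}\,\ell(g\sigma_{\mathcal D},g'\sigma_{\mathcal D};y).
$$
Let $\mathcal K$ be the set of $g$ for which this is at most $t$, and let $p$ be its probability. By (4) and symmetry,
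$$
pt\ge\mathbb E\big[\mathbf 1\{g,g'\in\mathcal K\}\,\ell(g\sigma_{\mathcal D},g'\sigma_{\mathcal D};y)\big]\ge p^2/2.
$$
Hence $p\le2t$. Take $t=e^{(\mu_{\mathcal B}-\mu_{\mathcal D})\psi}S_{\mathcal B}(y)$. By (I) and (7),
$$
\mathbb P_{\mathcal B}\{\mathcal B\text{ does not beat }\mathcal D\}\le2e^{(\mu_{\mathcal B}-\mu_{\mathcal D})\psi}\,\mathbb E_{\mathcal B}S_{\mathcal B}.\tag{10}
$$

*The true score has a small mean.* Permute uniformly a pool with minority size $\mu$, and let $W$ count the minority positions sent to the majority part. We use the standard bound
$$
\binom{M\mu}{\mu}\ge\frac{e^{\mu\gamma(m)}}{M\mu+1}.\tag{11}
$$
With $a,b$ as in (9) for $E=E_0$,
$$
\mathbb E e^{-E_0W}=\frac{\sum_j\binom\mu j\binom{m\mu}j(ab)^j}{\binom{M\mu}\mu}
\le\frac{(1+a)^\mu(1+b)^{m\mu}}{\binom{M\mu}\mu}\le(M\mu+1)e^{-2\mu\psi}.
$$

For uniform $g\in G_{\mathcal B}$, the count $|\sigma_{\mathcal B}\setminus g\sigma_{\mathcal B}|$ is a sum of independent variables of this form, one for each pool owned by $\mathcal B$. By (4),
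$$
\mathbb E_{\mathcal B}S_{\mathcal B}\le C(Mn+1)^4e^{-2\mu_{\mathcal B}\psi}.
$$
The empty set owns no pools, so under the null hypothesis this bound holds for every density.

Substitute into (10), use (6), and sum over the fewer than $2^{M-1}$ rivals. ∎

### C. Proof of Theorem 2

If $E_1^{\rm kn}(\mathcal F)\ge E$, then (3) holds for each $E_0\in(0,E)$ with some $C$. Theorem 1 and continuity give $\Pi_1(E)\ge\psi(E)$.

For the converse, we first record some standard bounds.

**Lemma 2.** Let $\mathcal F=\{(f_{\rm N},f_{\rm A})\}$, where $\int\sqrt{f_{\rm N}f_{\rm A}}=e^{-E/2}$ and $E>0$. Let $f_0$ be a density, and put $\mathbf Q=f_{\rm A}\times f_{\rm N}^{m}$ and $\mathbf P=f_0^M$.

(a) For every $K\le\infty$, $E_K^{\rm un}\le D(\mathbf Q\|\mathbf P)$.

(b) For finite $K$ and every law $\mathbf R$ on $\mathbb R^M$, $E_K^{\rm un}\le K\max\{D(\mathbf R\|\mathbf P),D(\mathbf R\|\mathbf Q)\}$.

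(c) For a known number of outliers, maximum likelihood with $n$ samples has error at most $2^Me^{-nE}$. Moreover, $E_2^{\rm kn}\ge2E$.

*Proof.* In (a) and (b), assume that the divergences are finite, and let $A$ be the event that the decision is not $\emptyset$.

For (a), Wald's identity and data processing give
$$
\mathbb E_{\mathbf Q}[\tau]\,D(\mathbf Q\|\mathbf P)\ge\mathbf Q(A)\log\frac1{\mathbf P(A)}-\log2.
$$
A test with a positive exponent has $\mathbf Q(A)\to1$, which proves the claim.

For (b), one of $A$ and $A^c$ has probability at least $1/2$ under $\mathbf R^{Kn}$. Apply the weak law of large numbers to the log-likelihood ratios. For any $\varepsilon>0$ and large $n$, it gives
$$
\mathbf P(A)\ge\tfrac14e^{-Kn(D(\mathbf R\|\mathbf P)+\varepsilon)}\quad\text{or}\quad\mathbf Q(A^c)\ge\tfrac14e^{-Kn(D(\mathbf R\|\mathbf Q)+\varepsilon)}.
$$

For (c), let $L_{\mathcal B}$ be the likelihood of $n$ samples. For distinct sets of equal size, Markov's inequality applied to $\sqrt{L_{\mathcal D}/L_{\mathcal B}}$ gives
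$$
\mathbb P_{\mathcal B}\{L_{\mathcal D}\ge xL_{\mathcal B}\}\le x^{-1/2}e^{-nE}.
$$
Taking $x=1$ proves the first claim. For the second, stop at time $n$ if one likelihood exceeds all others by the factor $e^{2nE-\sqrt n}$. Otherwise use maximum likelihood at time $2n$. The second phase has probability at most $2^Me^{-\sqrt n/2}$, and the total error is $e^{-2nE+O(\sqrt n)}$. ∎

*A family of pairs.* We use Bernoulli laws, which become densities when the letter $j$ is replaced by the uniform law on $(j,j+1)$. Fix $E$, let $\eta$ be given by (1), and write $\psi=\psi(E)$. For
$$
p_-:=\frac{\eta}{m+\eta}\le p\le p_+:=\frac1{1+m\eta},\qquad\delta:=\sqrt{p(1-p)\eta/m},
$$
the laws $f_0={\rm Ber}(p)$, $R_{\rm A}={\rm Ber}(p+m\delta)$ and $R_{\rm N}={\rm Ber}(p-\delta)$ are well defined. Direct calculation gives
$$
\sum\frac{R_{\rm A}^2}{f_0}=1+m\eta,\qquad\sum\frac{R_{\rm N}^2}{f_0}=1+\frac\eta m,\qquad\sum\frac{R_{\rm A}R_{\rm N}}{f_0}=1-\eta.
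$$

Let $f_{\rm A}\propto R_{\rm A}^2/f_0$ and $f_{\rm N}\propto R_{\rm N}^2/f_0$. By (1), $\sum\sqrt{f_{\rm N}f_{\rm A}}=e^{-E/2}$. With $\mathbf R=R_{\rm A}\times R_{\rm N}^m$, we have
$$
D(\mathbf R\|\mathbf P)=J(p):=D(R_{\rm A}\|f_0)+mD(R_{\rm N}\|f_0),\qquad D(\mathbf R\|\mathbf Q)=2\psi-J(p).
$$
These divergences are nonnegative and sum to $2\psi$, so Lemma 2 gives $\Pi_1(E)\le2\psi$. If $J(p)=\psi$ for some $p$, then Lemma 2 gives
$$
\Pi_1(E)\le\psi(E),\qquad\Pi_2(2E)\le2\psi(E).\tag{12}
$$

*Balancing the divergences.* At $p_+$, the law $R_{\rm A}$ is a point mass, so $J(p_+)\ge\log(1+m\eta)$. Since $(1+\eta/m)^m\le e^\eta\le1+m\eta$, this is at least $\psi$. By continuity of $J$, it suffices to find $p$ with $J(p)\le\psi$.

For small $E$, choose $p$ so that $\eta=(m-1)^2p/(m(1-p))$. Then $R_{\rm A}={\rm Ber}(mp)$ and $R_{\rm N}={\rm Ber}(p/m)$, and
$$
J(p)=(m-1)\,p\log m+O(p^2),\qquad\psi=(m-1)\,p\,\frac{m^2-1}{2m}+O(p^2).
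$$
As $\log m<(m^2-1)/(2m)$ for $m>1$, we get $J(p)<\psi$ for all sufficiently small $E$.

For $M\ge6$, take $p=p_-$ and put $w=Mp_-$. Then $R_{\rm N}={\rm Ber}(0)$, $R_{\rm A}={\rm Ber}(w)$, and
$$
e^E=\frac{1+(M-2)w}{(1-w)^2},\qquad e^{2\psi}=\frac{1+(M-2)w}{(1-w/M)^M}.
$$
Consequently,
$$
\begin{aligned}
2\psi-2J(p_-)&=\log(1+(M-2)w)+(M-2w)\log(1-w/M)-2w\log M-2(1-w)\log(1-w)\\
&\ge\log(1+(M-2)w)-w-2w\log M-2(1-w)\log(1-w).
\end{aligned}
$$
The last expression is concave in $w$ and vanishes at $0$. At $w=1/5$ it equals
$$
\log\frac{M+3}5-\frac25\log M-\frac15+\frac85\log\frac54,
$$
which exceeds $0.02$ at $M=6$ and increases with $M$. Hence $J(p_-)\le\psi$ whenever $w\le1/5$, that is, whenever $E\le\log(5(M+3)/16)$. So (12) holds for $E\le E_M$. ∎

### D. Proof of Theorem 3

The pair (8) has $\int\sqrt{f_{\rm N}f_{\rm A}}=\sqrt{a_0b_0}=e^{-E/2}$.

Let $s$ be known and $K$ finite. If exactly $M-s$ sequences have visited $(2,3)$ by time $n$, stop and output the others. This decision is almost surely correct, and it is made with probability tending to one. Otherwise use maximum likelihood at time $Kn$. Lemma 2(c) gives $E_K^{\rm kn}\ge KE$. These tests also have design $\infty$, so $E_\infty^{\rm kn}=\infty$.

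For the upper bound, take $f_0=(f_{\rm A}+mf_{\rm N})/M$. Then
$$
D(f_{\rm A}\|f_0)+mD(f_{\rm N}\|f_0)=\gamma(m)-a_0\gamma(mb_0/a_0)=\chi(E).
$$
The last equality follows from (2), because $mb_0/a_0$ equals $me^{-E}$ when $a_0=1$ and equals $1$ otherwise. Lemma 2(a) gives $E_K^{\rm un}\le\chi(E)$. Letting $E\downarrow0$ shows that $\Pi_\infty\equiv0$. ∎

### E. Proof of Theorem 4

The upper bounds follow from Theorem 3, applied at $E/K$, and from (12). By Lemma 1, it remains to prove
$$
\Pi_K(E)\ge\min\{\chi(E/K),\,K\psi(E/K)\}.\tag{13}
$$

Let $E_K^{\rm kn}(\mathcal F)\ge E$. Fix $0<E_1<E_0<E/K$ and $\varepsilon>0$. A two-phase test with index $\lfloor k/K\rfloor$ uses at most $k$ samples, so there are base tests satisfying (3). Put
$$
\beta_1=\tfrac12\exp\big\{-kE_1-\sqrt{2ke^{E_1}}\big\}.
$$
Since $E_1<E_0$, we can fix $k$ so large that $3\beta\gamma(m)/\beta_1\le\varepsilon$. Let $q=Mk$.

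We use McDiarmid's inequality [18]. If changing the $i$th of several independent inputs changes $f$ by at most $c_i$, then each of $\Pr\{f-\mathbb Ef\ge t\}$ and $\Pr\{f-\mathbb Ef\le-t\}$ is at most $\exp(-2t^2/\sum_ic_i^2)$.

**Lemma 3.** Let $P,Q$ be laws on a finite set of positions carrying fixed data values, and suppose that $\rho:=\sum\sqrt{PQ}\ge e^{-E_1/2}$. Sample an array $Z$ with independent entries, row 1 from $Q$ and the other rows from $P$. Then $\mathbb E\theta(Z)\ge\beta_1$.

*Proof.* Let $\pi$ be the law of the array of positions, and let $\pi'$ be its law after rows 1 and 2 are exchanged. Since $\theta(z)+\theta(z')\ge1$,
$$
2\mathbb E\theta(Z)\ge\sum\min\{\pi,\pi'\}=\rho^{2k}\,\mathbb Ee^{-|X_1+\dots+X_k|/2}.
$$
Here the $X_l$ are independent copies of $X=\log\frac{Q(I)P(I')}{P(I)Q(I')}$, where $I,I'$ are independent with law $\sqrt{PQ}/\rho$.

The variable $X$ is symmetric, and $\mathbb EX^2/8\le\mathbb E\cosh(X/2)\le\rho^{-2}\le e^{E_1}$. Hence $\mathbb E|X_1+\dots+X_k|/2\le\sqrt{2ke^{E_1}}$. Jensen's inequality completes the proof. ∎

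**Lemma 4.** Fix any $M\mu$ data values, and choose a minority part of size $\mu$ uniformly at random. Whichever part is labeled anomalous,
$$
\Pr\{U\le2\beta\}\le C'(M\mu+1)e^{-\mu(\chi(E_1)-\varepsilon)},
$$
where $C'$ depends on neither $\mu$ nor the data.

*Proof.* Let $\mathcal K\subseteq\{0,1\}^{M\mu}$ collect the indicators of the minority parts with $U\le2\beta$. Assume that it is nonempty, and let $\xi$ be uniform on $\mathcal K$.

For $v\in[0,1]^{M\mu}$ with $\sum_iv_i=\mu$, define $U(v)$ in the same way as $U$, but sample the minority with weights $v_i/\mu$ and the majority with weights $(1-v_i)/(m\mu)$. Then
$$
U(v)=\mathbb E\Big[\theta(y_{I_1},\dots,y_{I_q})\prod_{l=1}^q\lambda_l(v_{I_l})\Big],\tag{14}
$$
where $I_1,I_2,\dots$ are independent uniform positions, independent of $\xi$. Each $\lambda_l(x)$ is either $Mx$ or $M(1-x)/m$, so it is affine with values in $[0,M]$.

*Reduction to nearly independent labels.* Let $Z_j=(I_l,\xi_{I_l})_{l\le j}$, and consider the conditional entropies $H_j=H(\xi_{I_{j+1}}\mid Z_j,I_{j+1})$. They are nonincreasing and lie in $[0,\log2]$. Fix an integer $N$ with $M^q\sqrt{q/N}\le\beta$. By telescoping, some $j<Nq$ has $H_j-H_{j+q}\le1/N$.

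Condition on $Z_j$ and $I_{j+1},\dots,I_{j+q}$. By the chain rule, the mean KL divergence of the joint law of $\xi_{I_{j+1}},\dots,\xi_{I_{j+q}}$ from the product of its marginals is
$$
qH_j-\sum_{l=0}^{q-1}H_{j+l}\le q/N.
$$
By Pinsker's and Jensen's inequalities, their mean total variation distance is at most $\sqrt{q/N}$. Put $v=\mathbb E[\xi\mid Z_j]$. Since the $\lambda_l$ are affine, (14) gives
$$
\mathbb EU(v)\le\mathbb EU(\xi)+M^q\sqrt{q/N}\le3\beta.
$$
Let $\rho(v)=\sum_i\sqrt{v_i(1-v_i)}/(\mu\sqrt m)\le1$. Lemma 3 and Markov's inequality yield
$$
\Pr\{\rho(v)\ge e^{-E_1/2}\}\le3\beta/\beta_1.\tag{15}
$$

*Counting.* The binary entropy satisfies $h_{\rm b}(x)=x\gamma((1-x)/x)$ for $x>0$. Lemma 1 and Jensen's inequality with weights $v_i/\mu$ therefore give
$$
\sum_ih_{\rm b}(v_i)\le\mu\,\Gamma(\sqrt m\,\rho(v)).
$$
The right side never exceeds $\mu\gamma(m)$. By (15) and the choice of $k$,
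$$
\log|\mathcal K|=H(\xi)\le j\log2+\mathbb E\sum_ih_{\rm b}(v_i)\le Nq+\mu\Big[\Gamma\big(\sqrt{me^{-E_1}}\big)+\varepsilon\Big].
$$
Dividing $|\mathcal K|$ by $\binom{M\mu}{\mu}$ and using (11) proves the lemma with $C'=e^{Nq}$. ∎

*The test stops early with high probability.* Let $\mathcal B$ be true, and fix $\mathcal D\ne\mathcal B$. We show that both checks succeed with probability tending to one, uniformly over the allowed densities.

Consider check (i). Each pool has minority size $\mu=\lfloor nx_c\rfloor$ with a fixed $x_c>0$, so $\mu\to\infty$. A sampled array repeats a position with probability at most $q^2/\mu$, so (3) gives $\mathbb E_{\mathcal B}U\le\beta+q^2/\mu$. Changing one of the $M\mu$ samples changes $U$ by at most $q/\mu$. McDiarmid's inequality shows that $\mathbb P_{\mathcal B}\{U>2\beta\}\to0$ uniformly.

For check (ii), fix $y$ and let $\mathcal K=\{h\in\{0,1\}^{\mu_{\mathcal D}}:V(hy)<1/2\}$. If $h\in\mathcal K$, then $\ell(h\sigma_{\mathcal D},h'\sigma_{\mathcal D};y)<1/2$ for every $h'$ at distance at least $\mu_{\mathcal D}-2r$ from $h$. By (4), no such $h'$ lies in $\mathcal K$.

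Suppose that $\mathcal K$ is nonempty, and let $f$ be the Hamming distance to $\mathcal K$. Then $f=0$ on $\mathcal K$, and $f>2r$ on the antipodes of its points. These two sets have equal size, and on one of them $f$ deviates from its mean by at least $r$. By McDiarmid's inequality, $\mathcal K$ has uniform measure at most $e^{-2r^2/n}$. Property (I) now gives
$$
\mathbb P_{\mathcal B}\{V<1/2\}\le e^{-2r^2/n}\to0.
$$
A union bound over $\mathcal D$ shows that the test has design $K$.

*Wrong early decisions are rare.* Now let $\mathcal D$ be true, and fix $\mathcal B\ne\mathcal D$. The maximum defining $V$ has at most $(n+1)^{2r}$ terms. By (4) and Markov's inequality,
$$
\mathbb P_{\mathcal D}\{V\ge1/2\}\le2C(n+1)^{2r}e^{-(\mu_{\mathcal D}-2r)E_0}=e^{-\mu_{\mathcal D}E_0+o(n)}.
$$

By (I), applying a uniform element of $G_{\mathcal B}$ to the data changes neither their law nor $V$. It splits the pools owned by $\mathcal B$ independently and uniformly, so Lemma 4 applies to each of them. Therefore
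$$
\mathbb P_{\mathcal D}\{\mathcal B\text{ clears }\mathcal D\}\le e^{-\mu_{\mathcal B}(\chi(E_1)-\varepsilon)-\mu_{\mathcal D}E_0+o(n)}\le e^{-n(\chi(E_1)-\varepsilon)+o(n)}.
$$
The last step uses (6) and $E_0\ge\chi(E_1)$. The $o(n)$ terms do not depend on the densities. Summing over $\mathcal B$ bounds the probability of a wrong early decision.

By Theorem 1, a wrong decision at time $Kn$ has probability at most $e^{-Kn\psi(E_0)+o(n)}$. Hence
$$
E_K^{\rm un}(\mathcal F)\ge\min\{\chi(E_1)-\varepsilon,\,K\psi(E_0)\}.
$$
Letting $\varepsilon\downarrow0$ and $E_1,E_0\uparrow E/K$ proves (13). ∎
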